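# THE COST OF MAKING INEXACT STATE AND ADJOINT SOLVES CONSISTENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced sequential quadratic programming (SQP) methods solve many linear systems with a state Jacobian $A\in\mathbb R^{m\times m}$ and with its transpose. Krylov solvers are not linear in the right hand side, and the two solvers are not adjoint to each other, so the computed reduced Hessian is not a symmetric matrix. We ask how many solver calls are needed to restore linearity and adjointness exactly.

Let two black–box solvers have relative residual $\epsilon$, and let $4\epsilon\le\tau\le1/3$. We answer $k$ adaptively chosen state and adjoint systems with at most $(1+8\epsilon^2/\tau^2)(2k-1)$ calls. All answers are exact for one approximate inverse $(I+S)A^{-1}(I+R)$ with $\|R\|,\|S\|\le\tau$, whatever the values of $k$, $m$, and the condition number of $A$. The method stores $\mathcal O(k)$ vectors and is analyzed in exact arithmetic.

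Conversely, $2k-1$ calls are necessary for every $\epsilon\in(0,1)$ and $\tau<1/\sqrt2$ when $m\ge10k$. This lower bound applies to deterministic methods that see $A$ only through the solvers and work for all nonsingular matrices.

**Keywords.** inexact linear systems solvers, adjoint equations, backward error, reduced Hessian, conjugate gradients, SQP methods, optimal control

**AMS subject classification.** 65F10, 49M37, 90C55, 68Q17

## 1. Introduction

This paper is concerned with the linear algebra inside reduced SQP methods for the problem

$$\text{minimize } f(y,u)\quad\text{subject to } C(y,u)=0, \tag{1.1}$$

possibly with bounds on the controls $u$. The states $y$ and the values of $C$ lie in $\mathbb R^m$. At a given iterate, let $A=C_y$ be nonsingular. The tangential component of the step is computed by conjugate gradients applied to the reduced Hessian $W^THW$, where $H$ is symmetric and

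$$W=\begin{pmatrix}-A^{-1}C_u\\ I\end{pmatrix};$$

see [4]. Each conjugate–gradient iteration needs one state system $Ax=b$ and one adjoint system $A^Tz=c$. Their right hand sides depend on all earlier solutions.

Heinkenschloss and Vicente [11] study the case where these systems are solved iteratively. They absorb the error of one adjoint solve into a rank–one modification of $W$, and the error of one state solve into a different modification. Neither matrix accounts for the solves made inside the conjugate–gradient loop. They observe that symmetry is lost there and that errors accumulate in their coupled approach. They propose to investigate nonsymmetric methods for the subproblem.

Their device suggests another question. *Can one matrix, close to $A$, be made to account for all state and adjoint solves of a run, and how many extra solves does this take?* If so, the symmetric methods can be kept unchanged, together with their exact theory. A fixed linear iteration paired with its exact transpose has this property. Krylov solvers and independently written adjoint codes in general do not, at any positive tolerance.

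We show that the price is a factor of two. Suppose that each solver reduces the residual by a fixed factor $\epsilon\le1/12$, and that residuals and all other operations are computed exactly. For $4\epsilon\le\tau\le1/3$, we answer $k$ successive systems with at most

$$\Big(1+\frac{8\epsilon^2}{\tau^2}\Big)(2k-1) \tag{1.2}$$

solver calls. The answers are $Xb$ and $X^Tc$ for a single matrix

$$X=(I+S)A^{-1}(I+R),\qquad \|R\|\le\tau,\quad \|S\|\le\tau. \tag{1.3}$$

In particular, fewer than three calls per system on average give $\tau=4\epsilon$. The error does not grow with $k$, and no relation between $\epsilon$ and the condition number of $A$ is required.

We also prove lower bounds, for $m\ge10k$ and for deterministic methods that see $A$ only through the solvers and must work for every nonsingular $A$. Such a method needs $2k-1$ calls to reach any $\tau<1/\sqrt2$, however small $\epsilon>0$ is. If only state systems occur, the factor two disappears. The optimal number of extra calls per system is then of order $\epsilon^2/\tau^2$ for large $k$.

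Inexact Krylov subspace methods have been analyzed in [9], [17], [18], among others. If each product with a unit basis vector has error at most $\eta$, then $k$ Arnoldi steps are exact for a matrix perturbed by at most $\sqrt k\,\eta$. This perturbation is in general nonsymmetric. The backward error bounds of Schröder and Taslaman [16] for shift–and–invert Arnoldi also contain a factor $\sqrt k$. Flexible methods [8], [12], [15] adapt the outer iteration to the varying operator. In the SQP context, Heinkenschloss and Ridzal [10] use conjugate gradients with full orthogonalization. They represent the inexact projections by a linear operator whose quality is monitored during the iteration.

The closest two–sided result known to us is due to Beattie, Gugercin, and Wyatt [2]. In interpolatory model reduction, they show that primal and dual solves done in a common Petrov–Galerkin framework yield an exact reduced model for a nearby system. We enforce a sequential form of their orthogonality condition, for arbitrary solvers and for right hand sides that are not known in advance. To our knowledge, neither a bound (1.3) that is uniform in $k$ at fixed $\epsilon$ nor the optimal number of calls has been obtained before.

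Several other ingredients come from earlier work. Reusing earlier solutions for new right hand sides is a standard technique [6], and perturbations of the form (1.3) are those of relative perturbation theory [5]. Our control of $\|R\|$ combines the barrier of Batson, Spielman, and Srivastava [1] with the removal of dominant residual directions used in online principal component analysis [3]. The lower bounds use resisting oracles [14].

The problem is formalized in Section 2. Section 3 treats a single solver. In Section 4 we couple the two solvers and prove (1.2)–(1.3). Section 5 contains the lower bounds, and Section 6 applies the results to the tangential component. Section 7 lists open questions.

All norms are $\ell_2$ norms unless indicated. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are numbered in decreasing order. We often use the following elementary fact for $a\ne0$ and $t<1$:

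$$\|a'-a\|\le t\|a\|\quad\Longrightarrow\quad \angle(a,a')\le\arcsin t. \tag{1.4}$$

## 2. Representation of the inexactness

Throughout the paper we make the following assumptions.

**A.1** The matrix $A$ is nonsingular. Given $g\neq0$, the state solver returns an *output* $w$ and its *residual* $r=Aw-g$, with $\|r\|\le\epsilon\|g\|$. The adjoint solver does the same for $A^T$. Here $0<\epsilon<1$.

**A.2** The residuals and all other operations are computed exactly.

The solvers may be nonlinear and may depend on the history of the run. We call $g+r$ the *image* of a call.

A *scheme* receives a sequence of *requests*, each being the right hand side of a state or an adjoint system. It may call the solvers, and it must answer each request before it sees the next one.

DEFINITION 2.1. *Let $0\le\tau<1$. A scheme is $\tau$–consistent if the following holds for every $A$ and solvers satisfying A.1, every sequence of requests, and every $k$. There is a matrix $X$ of the form (1.3) such that, among the first $k$ requests, each state request $b$ is answered by $Xb$ and each adjoint request $c$ by $X^Tc$.*

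The form (1.3) is natural here. A state residual perturbs $A^{-1}$ by a factor on the right, and an adjoint residual perturbs it by a factor on the left. It follows from (1.3) that

$$\|X^{-1}-A\|\le\big((1-\tau)^{-2}-1\big)\|A\| \tag{2.1}$$

and, by the minimax characterization of singular values, that

$$(1-\tau)^2\sigma_j(A^{-1})\le\sigma_j(X)\le(1+\tau)^2\sigma_j(A^{-1}),\qquad j=1,\dots,m. \tag{2.2}$$

In Sections 3, 4, and 6 we also assume:

**A.3** $4\epsilon\le\tau\le1/3$.

In those sections we use the constants

$$\alpha=\frac{8\epsilon^2}{7\tau^2}\le\frac1{14},\qquad q=\frac{4\alpha}{1-2\alpha}\le\frac13 .$$

They satisfy

$$\frac1{1-q}=1+\frac{4\alpha}{1-6\alpha}\le1+7\alpha=1+\frac{8\epsilon^2}{\tau^2}. \tag{2.3}$$

## 3. Linearization of one solver

A *table* for $A$ consists of a subspace $\mathcal U$, with orthogonal projector $\Pi$, and two matrices $F$ and $R$ such that

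$$F=F\Pi,\qquad R=R\Pi,\qquad AF=\Pi+R. \tag{3.1}$$

Thus $Fb=A^{-1}(I+R)b$ for all $b\in\mathcal U$. Every table starts with $\mathcal U=\{0\}$ and $F=R=0$.

### 3.1. Extension of a table

One solver call adds one direction to $\mathcal U$. The earlier solutions are used to make the new residual orthogonal to the enlarged subspace.

ALGORITHM 3.1 (Extension by a unit vector $v\perp\mathcal U$).

1. Call the solver with $g=v$, obtaining $Aw=v+r$.
2. Set $\mathcal U_+=\mathcal U+\operatorname{span}\{v\}$, $\ \tilde F=F+wv^T$, and $\tilde R=R+rv^T$.
3. Find $\xi\in\mathcal U_+$ with $\xi+\Pi_+\tilde R\xi=v$, and set $\rho=(I-\Pi_+)\tilde R\xi$.
4. Set $F_+=F+(\tilde F\xi)v^T$ and $R_+=R+\rho v^T$.

LEMMA 3.1. *If $\|R\|<\tau$, then Algorithm 3.1 is well defined and produces a table. Moreover, $\rho\perp\mathcal U_+$ and $\|\rho\|^2\le\alpha\tau^2$.*

*Proof.* Since $Rv=0$, we have $\tilde R\tilde R^T=RR^T+rr^T$. Hence $\|\tilde R\|\le t$, where $t^2=\tau^2+\epsilon^2\le17/144<1/8$. The equation in Step 3 therefore has a unique solution. From $A\tilde F=\Pi_++\tilde R$ we get

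$$A\tilde F\xi=\xi+\tilde R\xi=v+\rho,$$

so (3.1) is preserved. By construction $\rho\perp\mathcal U_+$.

Since $(I+\tilde R)v=v+r$, the vector $\zeta=\rho-r$ equals $(I+\tilde R)(\xi-v)$. By (1.4), it is zero or makes an angle of at most $\arcsin t$ with $\mathcal U_+$. Also $\Pi_+\zeta=-\Pi_+r$. Consequently,

$$\|\rho\|\le\|(I-\Pi_+)r\|+\frac{t}{\sqrt{1-t^2}}\,\|\Pi_+r\|\le\frac{\|r\|}{\sqrt{1-t^2}},$$

by the Cauchy–Schwarz inequality. Thus $\|\rho\|^2\le8\epsilon^2/7=\alpha\tau^2$. □

### 3.2. Control of the accumulated residuals

Lemma 3.1 does not prevent accumulation. If $k$ extensions produce the same $\rho$, then $\|R\|=\sqrt k\,\|\rho\|$. To find the directions in which further residuals would be harmful, we define for $\|R\|<\tau$

$$M=(I-\tau^{-2}RR^T)^{-1},\qquad \Gamma=(I-\Pi)(M-I)(I-\Pi).$$

The matrix $\Gamma$ is positive semidefinite. Only the compression to $\mathcal U^\perp$ is relevant, since all future vectors $\rho$ lie in that subspace.

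LEMMA 3.2. *Consider an extension with $\|R\|<\tau$, and let $\Gamma'=(I-\Pi_+)\Gamma(I-\Pi_+)$. If $\lambda_1(\Gamma')\le1$, then*

$$\|R_+\|<\tau,\qquad \lambda_2(\Gamma_+)\le1,\qquad \operatorname{tr}\Gamma_+\le\operatorname{tr}\Gamma'+q.$$

*Proof.* Set $\bar\rho=\rho/\tau$. Since $\bar\rho\perp\mathcal U_+$, we have $(I-\Pi_+)M\bar\rho=(I+\Gamma')\bar\rho$. Lemma 3.1 now gives

$$\bar\rho^TM\bar\rho\le2\alpha<1,\qquad \|(I-\Pi_+)M\bar\rho\|^2\le4\alpha.$$

By the first inequality, $I-\tau^{-2}R_+R_+^T=M^{-1}-\bar\rho\bar\rho^T$ is positive definite. This means that $\|R_+\|<\tau$. The Sherman–Morrison formula yields

$$\Gamma_+=\Gamma'+hh^T,\qquad h=\frac{(I-\Pi_+)M\bar\rho}{\sqrt{1-\bar\rho^TM\bar\rho}},\qquad\|h\|^2\le q.$$

This proves the bound on the trace. Eigenvalue interlacing gives $\lambda_2(\Gamma_+)\le\lambda_1(\Gamma')\le1$. □

An extension thus creates at most one eigenvalue larger than one. We remove it by extending the table with the corresponding eigenvector.

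ALGORITHM 3.2 (Insertion of a vector $a$).

1. If $a\notin\mathcal U$, extend the table by $v=(I-\Pi)a/\|(I-\Pi)a\|$.
2. While $\lambda_1(\Gamma)>1$, extend the table by a unit eigenvector $v$ of $\Gamma$ for $\lambda_1(\Gamma)$.

The eigenvector in Step 2 lies in the range of $\Gamma$, so it is orthogonal to $\mathcal U$. The calls in Step 2 are inexact as well and may trigger further calls. The next lemma bounds their total number.

LEMMA 3.3. *For any sequence of insertions, $\|R\|<\tau$ at all times. The first $J$ insertions use at most $J/(1-q)$ solver calls.*

*Proof.* We show by induction that Lemma 3.2 applies to every extension. When an insertion starts, $\lambda_1(\Gamma)\le1$, either because $\Gamma=0$ or because the preceding loop has ended. In Step 1, $\Gamma'$ is a compression of $\Gamma$. Hence $\lambda_1(\Gamma')\le1$ and $\operatorname{tr}\Gamma'\le\operatorname{tr}\Gamma$.

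In Step 2, $\Gamma'=\Gamma-\lambda_1(\Gamma)vv^T$. Lemma 3.2 for the preceding extension gives $\lambda_1(\Gamma')=\lambda_2(\Gamma)\le1$. In this case $\operatorname{tr}\Gamma'<\operatorname{tr}\Gamma-1$.

Suppose that, at some moment during the first $J$ insertions, $N$ extensions have been made. At least $N-J$ of them were made in Step 2. Summing the bounds on the trace, we obtain

$$0\le\operatorname{tr}\Gamma\le qN-(N-J).$$

Thus $N\le J/(1-q)$. In particular, every loop ends. □

LEMMA 3.4. *The vector $R^Ta$ does not change after the insertion of $a$ has started. The vectors $Ra$ and $Fa$ do not change after this insertion has ended.*

*Proof.* An extension adds $v(\rho^Ta)$ to $R^Ta$. From the start of the insertion on, every extension has $a\in\mathcal U_+$, so $\rho^Ta=0$. After the insertion, every extension has $a\in\mathcal U$, so $v^Ta=0$. □

## 4. Consistent state and adjoint solves

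We keep a *state table* $(\mathcal U,F,R)$ for $A$ and an *adjoint table* $(\mathcal V,G,S^T)$ for $A^T$. The solution obtained from either table is inserted into the other one. This makes all later residuals of the other table orthogonal to that solution.

ALGORITHM 4.1 (Consistent solves). For each request do:

1. If the preceding request left a pending vector, insert it into the table for which it is pending.
2. For a state request $b$:
   - 2.1 Insert $b$ into the state table and set $\tilde x=Fb$.
   - 2.2 Return $(I+S)\tilde x$, and leave $\tilde x$ pending for the adjoint table.
3. For an adjoint request $c$:
   - 3.1 Insert $c$ into the adjoint table and set $\tilde z=Gc$.
   - 3.2 Return $(I+R^T)\tilde z$, and leave $\tilde z$ pending for the state table.

THEOREM 4.1. *Under A.1–A.3, Algorithm 4.1 is $\tau$–consistent. It answers the first $k$ requests with at most $(1+8\epsilon^2/\tau^2)(2k-1)$ solver calls.*

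*Proof.* The first $k$ requests cause $2k-1$ insertions. Lemma 3.3, applied to each table, and (2.3) give the number of calls.

Let $R$ and $S$ be the matrices at the time of the $k$–th answer. Their norms are less than $\tau$. Define $X$ by (1.3), and consider a state request $b$ among the first $k$. By Lemma 3.4, $Rb$ has not changed since Step 2.1 was executed for $b$. Hence $\tilde x=A^{-1}(I+R)b$.

The first operation after the answer to $b$, if there is one, is the insertion of $\tilde x$ into the adjoint table. The residual matrix of that table is $S^T$. Lemma 3.4 shows that $S\tilde x$ has not changed since the answer was given. The answer therefore equals

$$(I+S)A^{-1}(I+R)b=Xb.$$

Exchanging the tables, we find that an adjoint request $c$ was answered by $(I+R^T)A^{-T}(I+S^T)c=X^Tc$. □

Two special cases need only one table.

THEOREM 4.2. *Let A.1–A.3 hold.*

*(i) If all requests are state requests, they can be answered $\tau$–consistently, with $S=0$, using at most $(1+8\epsilon^2/\tau^2)k$ calls.*

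*(ii) If $A=A^T$, the requests can be answered within the bound (1.2) with $X=(I+R)^TA^{-1}(I+R)$ and $\|R\|\le\tau$. This matrix is symmetric, and $\lambda_j(X)/\lambda_j(A^{-1})\in[(1-\tau)^2,(1+\tau)^2]$ for all $j$.*

*Proof.* For (i), insert $b$ and return $Fb$. Then apply Lemmas 3.3 and 3.4. For (ii), run Algorithm 4.1 with one table in both roles, so that $S=R^T$. The proof of Theorem 4.1 is unchanged. The bound on the eigenvalues is Ostrowski's theorem [13, Theorem 4.5.9]: for symmetric $K$ and nonsingular $Z$, $\lambda_j(Z^TKZ)=\theta_j\lambda_j(K)$ with $\sigma_m(Z)^2\le\theta_j\le\sigma_1(Z)^2$. □

The matrix $X$ depends on the run and is never formed. Nevertheless, the program that issues the requests cannot distinguish it from a matrix fixed in advance.

COROLLARY 4.1. *Let A.1–A.3 hold, and let a deterministic procedure use $A$ only through solves with $A$ and $A^T$. If these are done by Algorithm 4.1, then any finite run coincides with the exact run for a matrix $X^{-1}$ satisfying (1.3), (2.1), and (2.2).*

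*Proof.* Take $X$ from Theorem 4.1 at the end of the run. By induction, the two runs issue the same requests and receive the same answers. □

A table of dimension $p$ is stored as $3p$ vectors. If $Z$ has the vectors $\rho$ as columns, then $M-I=Z(\tau^2I-Z^TZ)^{-1}Z^T$. When the inner products of the stored vectors are kept, an extension costs $\mathcal O(mp)$ operations plus dense linear algebra of order $p$. A solver with $1/12<\epsilon<1$ can also be used, since $j$ calls of iterative refinement give the relative residual $\epsilon^j$.

## 5. Lower bounds

In Sections 5.1–5.3, schemes are deterministic, and their only information about $A$ consists of the outputs and residuals of their calls. Some restriction of this kind is needed, because unlimited products with $A$ would make the solvers unnecessary. Algorithm 4.1 satisfies this restriction. Assumption A.3 is not imposed.

### 5.1. Directions not explored by the solvers

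Consider a finite run of a $\tau$–consistent scheme with fewer than $m$ calls. Let $b$ be a linear combination of the state requests, and let $x$ be the same combination of their answers.

LEMMA 5.1. *Let $n$ be a unit vector.*

*(i) If $n$ is orthogonal to the images of all state calls, then $|n^Tb|\le\tau\|b\|$.*

*(ii) If $n$ is orthogonal to the outputs of all state calls, then $|n^Tx|\le\tau\|x\|$.*

*Proof.* In both cases we construct matrices $A_t$ for which the same outputs have the same residuals. The scheme then gives the same answers for $A_t$. Consistency provides $R_t$ and $S_t$ of norm at most $\tau$ with

$$x=(I+S_t)x_t,\qquad A_tx_t=(I+R_t)b.$$

In particular, $\|x\|/(1+\tau)\le\|x_t\|\le\|x\|/(1-\tau)$.

(i) Choose a unit vector $p$ orthogonal to the images of all adjoint calls, and set $A_t^{-1}=A^{-1}+tpn^T$. This matrix is nonsingular for large $t$. It agrees with $A^{-1}$ on the state images, and its transpose agrees with $A^{-T}$ on the adjoint images. We have

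$$t\,|n^T(I+R_t)b|\le\|x_t\|+(1+\tau)\|A^{-1}\|\,\|b\|.$$

Thus $|n^Tb|\le\tau\|b\|+\mathcal O(1/t)$, and we let $t\to\infty$.

(ii) Assume $x\ne0$. Choose a unit vector $p$ orthogonal to the outputs of all adjoint calls, and set $A_t=A+tpn^T$. This matrix is nonsingular for large $t$. It agrees with $A$ on the state outputs, and its transpose agrees with $A^T$ on the adjoint outputs. Now

$$t\,|n^Tx_t|\le(1+\tau)\|b\|+\|A\|\,\|x_t\|.$$

Hence the angle between $x_t$ and the hyperplane $n^\perp$ tends to zero. Since $\angle(x_t,x)\le\arcsin\tau$ by (1.4), the assertion follows. □

Below, a unit vector is called *new* if it is orthogonal to all vectors that have occurred so far. These are the requests, answers, right hand sides, outputs, residuals, and earlier new vectors. If the scheme makes $2k$ calls, both of our bounds hold. We then choose the remaining new vectors at once and complete the run with exact solves. At most $9k$ vectors occur in the construction, so new vectors exist when $m\ge10k$.

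### 5.2. State and adjoint requests

THEOREM 5.1. *Let $0<\epsilon<1$, $\tau<1/\sqrt2$, and $m\ge10k$. For every deterministic $\tau$–consistent scheme that sees $A$ only through the solvers, there are a matrix $A$, solvers satisfying A.1, and $k$ requests on which it makes at least $2k-1$ calls.*

*Proof.* The $j$–th request is a new vector $e_j$. It is a state request for odd $j$ and an adjoint request for even $j$. The matrix is given by

$$A^{-1}=\sum_{j=1}^k\delta^je_je_j^T+\delta^{k+1}\Big(I-\sum_{j=1}^ke_je_j^T\Big),$$

where $\delta\in(0,1)$ is small and depends only on $\epsilon$, $\tau$, and $k$. Write $\mathcal E_j=\operatorname{span}\{e_1,\dots,e_j\}$.

A call made during request $j$ receives the output $A^{-1}(g+r)$ with some $r\in\mathcal E_j$. Later requests will be orthogonal to $g+r$, so this output is determined before they are chosen. The construction therefore yields a valid run for the final matrix $A$.

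*Choice of the residuals.* Some state calls are declared to be *counted*. Suppose that a state call is made during request $j$ and that $d$ state calls have been counted before. If $d=j$, we take $r=0$ and do not count the call. If $d<j$, we count it and choose a unit vector $\nu\in\mathcal E_{d+1}$ orthogonal to the images of the earlier counted calls. We set $r=\pm\epsilon\|g\|\nu$, with the sign for which $|\nu^T(g+r)|\ge\epsilon\|g\|$. Adjoint calls are treated in the same way, with their own count.

Let $a_i=(g+r)/\|g\|$ for the $i$–th counted state call, so that $\|a_i\|\le2$. Let $D_d$ be the matrix $(e_l^Ta_i)_{l,i\le d}$. Then

$$|\det D_d|\ge\epsilon^d. \tag{5.1}$$

Indeed, $|\det D_{d+1}|$ is $|\nu^Ta_{d+1}|$ times the volume spanned by the projections of $a_1,\dots,a_d$ onto $\mathcal E_{d+1}$. This volume is at least $|\det D_d|$.

Now let $\ell$ be the index of the last state request, and let $d$ be the final number of counted state calls. We claim that $d\ge\ell$. Suppose that $d<\ell$. In what follows, the constants in $\mathcal O(\delta)$ depend only on $\epsilon$, $\tau$, and $k$.

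*The outputs are almost orthogonal to $e_\ell$.* By (5.1), there is a vector $v=e_\ell+\sum_{i\le d}v_ie_i$ orthogonal to $a_1,\dots,a_d$. Cramer's rule and Hadamard's inequality give $|v_i|\le(2/\epsilon)^k$.

Consider an uncounted state call, made during request $j$. By then $j$ state calls had been counted. The projections of their images onto $\mathcal E_k$ lie in $\mathcal E_j$ and, by (5.1), span it. Hence $v\perp\mathcal E_j$. The projection of the uncounted image onto $\mathcal E_k$ also lies in $\mathcal E_j$, so $v$ is orthogonal to this image.

Thus $v$ is orthogonal to all state images. Since $A$ is symmetric, $n=Av/\|Av\|$ is orthogonal to all state outputs. Moreover,

$$\delta^\ell Av=e_\ell+\sum_{i\le d}\delta^{\ell-i}v_ie_i,\qquad\text{so}\qquad n=e_\ell+\mathcal O(\delta). \tag{5.2}$$

*Some combination of the answers is close to $e_\ell$ in direction.* Let $X$ be as in Definition 2.1. If $i$ is even and $j$ is odd, then $e_i^TXe_j=0$, because the later of the two requests is orthogonal to the answer to the earlier one. By counting dimensions, there is a unit vector $b$ in the span of the state requests such that $x=Xb$ is orthogonal to every state request other than $e_\ell$. Then $x\ne0$ and $x\perp\mathcal E_{\ell-1}$.

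Let $\tilde x=A^{-1}(I+R)b$. Since $b\in\mathcal E_\ell$, the component of $\tilde x$ in $\mathcal E_\ell$ has norm at least $(1-\tau)\delta^\ell$. The remaining component has norm at most $\tau\delta^{\ell+1}$. By (1.4), the angle between $x=(I+S)\tilde x$ and $\mathcal E_\ell$ is at most $\arcsin\tau+\mathcal O(\delta)$. As $x\perp\mathcal E_{\ell-1}$, we get

$$|e_\ell^Tx|\ge\big(\sqrt{1-\tau^2}-\mathcal O(\delta)\big)\|x\|.$$

On the other hand, Lemma 5.1(ii) and (5.2) give $|e_\ell^Tx|\le(\tau+\mathcal O(\delta))\|x\|$. Since $\tau<\sqrt{1-\tau^2}$, this is a contradiction for small $\delta$.

Hence the number of state calls is at least the index of the last state request. The same argument applied to $X^T$ bounds the number of adjoint calls from below by the index of the last adjoint request. These two indices are $k$ and $k-1$. □

If A.3 holds and $8\epsilon^2(2k-1)<\tau^2$, then the bound (1.2) is less than $2k$. In this range, for $m\ge10k$, the optimal number of calls is exactly $2k-1$.

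### 5.3. State requests only

The next result shows that the term $\epsilon^2/\tau^2$ in Theorem 4.2(i) has the right order.

THEOREM 5.2. *Let $0<\epsilon\le\tau\le1/2$ and $m\ge10k$. Consider a deterministic scheme that sees $A$ only through the solvers and is $\tau$–consistent on state requests. In the worst case it makes at least $k+\lfloor k\epsilon^2/(3\tau^2)\rfloor$ calls for $k$ state requests.*

*Proof.* Take $A=I$, let each request $e_j$ be new, and answer adjoint calls exactly. Each request needs a state call of its own. Otherwise Lemma 5.1(i), applied right after its answer with $n=b=e_j$, would give $\tau\ge1$.

Let $L$ be the least integer with $(1+\epsilon^2)^L(1-\tau^2)>1$. From $-\log(1-\tau^2)\le4\tau^2/3$ and $\log(1+\epsilon^2)\ge4\epsilon^2/5$ we get $L\le3\tau^2/\epsilon^2$. Divide the requests into blocks of length $L$. It suffices to force one additional call in every complete block.

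At the start of a block, choose a new vector $n_0$ and set $n=n_0$. We keep $n$ of unit length and orthogonal to all state images. At the first state call during request $e_j$, choose $r=\pm\epsilon\|g\|n$ so that $\beta_1=n^T(g+r)$ satisfies $|\beta_1|\ge\epsilon\|g\|$. With $\beta_2=e_j^Tg$, replace $n$ by

$$\frac{\beta_2n-\beta_1e_j}{\sqrt{\beta_1^2+\beta_2^2}}.$$

This unit vector is orthogonal to the new image and to all earlier ones. Since $|\beta_1|\ge\epsilon|\beta_2|$, the update multiplies $|n_0^Tn|$ by at most $(1+\epsilon^2)^{-1/2}$. If a request receives a second state call, we answer that call and the rest of the block exactly.

Suppose that this does not happen. At the end of the block, $n=(n_0^Tn)n_0+b$, where $b\perp n_0$ is a combination of requests and

$$\|b\|^2\ge1-(1+\epsilon^2)^{-L}>\tau^2.$$

Then $n^Tb=\|b\|^2>\tau\|b\|$, which contradicts Lemma 5.1(i). □

Table 5.1 collects the bounds.

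TABLE 5.1. *Solver calls for $k$ requests, under A.1–A.3 and $m\ge10k$, for deterministic schemes that see $A$ only through the solvers.*

| Requests | Necessary | Sufficient |
|---|---|---|
| state only | $k+\lfloor k\epsilon^2/(3\tau^2)\rfloor$ | $(1+8\epsilon^2/\tau^2)\,k$ |
| state and adjoint | $2k-1$ | $(1+8\epsilon^2/\tau^2)(2k-1)$ |

### 5.4. Inexact directional derivatives

In [11], products with $C_u$ and $C_u^T$ may be inexact too. Such errors come without a residual, and a standard concentration argument shows that Theorem 4.1 has no analogue for them. Suppose that products with $B\in\mathbb R^{m\times k}$ and with $B^T$ are available only with an unknown error of norm at most $\eta\|g\|$, where $g$ is the input.

LEMMA 5.2. *Let a deterministic scheme answer $k$ product requests with at most $N$ calls, $1\le N<m$. Suppose that, for every $B$, the answers are exact for some $\hat B$ with $\|\hat B-B\|\le\omega$. Then $\omega\ge\eta\sqrt{k/(2\log 4N)}$.*

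*Proof.* Request the products of $B$ with the $k$ coordinate vectors, and return zero to every call. Let $s^2=2\log(4N)/k$, and draw $v$ uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, $|v^Tg|>s\|g\|$ has probability at most $2e^{-ks^2/2}=1/(2N)$ for each fixed $g$. Hence some $v$ satisfies $|v^Tg|\le s\|g\|$ for all inputs of calls to $B$.

Let $p$ be a unit vector orthogonal to all inputs of calls to $B^T$. Both matrices $B=\pm(\eta/s)pv^T$ are compatible with the run. The answers determine $\hat B$, so $\omega\ge\eta/s$. □

## 6. Computation of the tangential component

We return to problem (1.1). In this section A.1–A.3 hold, and products with $C_u$, $C_u^T$, and $H$ are exact.

### 6.1. Conjugate–gradient algorithms

Once the quasi–normal component is given, the decoupled and coupled conjugate–gradient methods [11, Algorithms 3.1 and 3.2] use $A$ only through solves. Let all these solves, including those for the reduced gradient, be done by Algorithm 4.1.

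COROLLARY 6.1. *Both methods produce the iterates of their exact versions, with $W$ replaced throughout by one matrix $\hat W$ satisfying*

$$\hat W=\begin{pmatrix}-XC_u\\ I\end{pmatrix},\qquad\|\hat W-W\|\le(2\tau+\tau^2)\|A^{-1}\|\,\|C_u\|.$$

*If $(s_y,s_u)$ is the computed tangential component, then $\tilde s_y=-FC_us_u$ satisfies*

$$\|A\tilde s_y+C_us_u\|\le\tau\|C_us_u\|,\qquad\|s_y-\tilde s_y\|\le\tau\|\tilde s_y\|. \tag{6.1}$$

*Proof.* The first assertion follows from Corollary 4.1 and (1.3). The vector $C_us_u$ is a combination of state requests and so lies in $\mathcal U$. Hence $A\tilde s_y=-(I+R)C_us_u$ and $s_y=(I+S)\tilde s_y$. □

The two approximations of $W$ in [11, (4.9)] now coincide, and the reduced Hessian $\hat W^TH\hat W$ is symmetric. The bounds do not depend on the number of conjugate–gradient iterations, even in the coupled approach. Note that (6.1) bounds the residual of $\tilde s_y$. The residual of $s_y$ may be larger by $\tau\|A\|\,\|\tilde s_y\|$.

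### 6.2. Distributed control

The multiplicative form (1.3) matters when the problem is ill conditioned. Consider the model problem without bounds

$$\text{minimize }\tfrac12\|y-y_d\|^2+\tfrac\gamma2\|u\|^2\quad\text{subject to }Ay=u, \tag{6.2}$$

with $\gamma>0$ and solution $(y_*,u_*)$. Its reduced Hessian is $\mathcal H=\gamma I+A^{-T}A^{-1}$. Let $\kappa$ be the condition number of $\mathcal H$.

If the solvers are used directly, a tolerance of order $\kappa^{-1/2}$ can already produce false negative curvature. Take $\gamma=1$, $A^{-1}=\operatorname{diag}(4/\epsilon,1)$, and the direction $d=(\epsilon/2,1)^T$. Let the state residual be $(-\epsilon,0)^T$, and let the adjoint solve be exact. The computed value of $d^T\mathcal Hd$ is $\epsilon^2/4-2<0$, while $\kappa=(1+16/\epsilon^2)/2$.

Now apply conjugate gradients to the reduced problem, starting from zero, with solves done by Algorithm 4.1. Let $\hat u_i$ be the $i$–th iterate, and set $y_i=F\hat u_i$ and $u_i=(I+R)\hat u_i$. This requires no further solver call. Write $\|(y,u)\|_\gamma^2=\|y\|^2+\gamma\|u\|^2$.

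THEOREM 6.1. *For every nonsingular $A$ and every $\gamma>0$, the iteration is exact conjugate gradients for a symmetric positive definite matrix $\hat{\mathcal H}$ with*

$$(1-\tau)^4\lambda_j(\mathcal H)\le\lambda_j(\hat{\mathcal H})\le(1+\tau)^4\lambda_j(\mathcal H),\qquad j=1,\dots,m. \tag{6.3}$$

*The pair $(y_i,u_i)$ is feasible for (6.2). With $\hat\kappa=\kappa(1+\tau)^4/(1-\tau)^4$, it satisfies*

$$\|(y_i-y_*,u_i-u_*)\|_\gamma\le2\left[\frac{\tau}{1-\tau}+\Big(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\Big)^i\right]\|y_d\|. \tag{6.4}$$

*Proof.* By Corollary 4.1, the iteration is exact for $\hat{\mathcal H}\hat u=X^Ty_d$, where $\hat{\mathcal H}=\gamma I+X^TX$. So (6.3) follows from (2.2). The iterate $\hat u_i$ is a combination of search directions, which were state requests. Thus $\hat u_i\in\mathcal U$ and $Ay_i=u_i$.

Let $\mathcal N=\{(y,u):Ay=u\}$ and $\hat{\mathcal N}=\{(X\hat u,\hat u):\hat u\in\mathbb R^m\}$. Let $P$ and $\hat P$ be the orthogonal projectors onto these subspaces for the norm $\|\cdot\|_\gamma$. The map

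$$T=\operatorname{diag}\big((I+S)^{-1},\,I+R\big)$$

sends $\hat{\mathcal N}$ onto $\mathcal N$, and $\|T-I\|_\gamma\le\tau/(1-\tau)$. Since the subspaces have equal dimension [7],

$$\|P-\hat P\|_\gamma=\|(I-P)\hat P\|_\gamma\le\frac{\tau}{1-\tau}.$$

We have $(y_*,u_*)=P(y_d,0)$. Set $\hat p=\hat P(y_d,0)$ and $p_i=(X\hat u_i,\hat u_i)$, so that $(y_i,u_i)=Tp_i$. By the minimization property of conjugate gradients, $p_i$ is the orthogonal projection of $(y_d,0)$ onto a subspace of $\hat{\mathcal N}$. Hence $p_i$ and $\hat p$ have norm at most $\|y_d\|$.

On $\hat{\mathcal N}$, the norm $\|\cdot\|_\gamma$ is the energy norm of $\hat{\mathcal H}$. The classical convergence bound [7] and (6.3) give

$$\|p_i-\hat p\|_\gamma\le2\Big(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\Big)^i\|y_d\|.$$

Now (6.4) follows from

$$Tp_i-P(y_d,0)=(T-I)p_i+(p_i-\hat p)+(\hat P-P)(y_d,0).\qquad\square$$

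For problem (6.2), one fixed solver tolerance therefore preserves every eigenvalue of the reduced Hessian to relative accuracy $\mathcal O(\epsilon)$. It also gives a final error of $\mathcal O(\epsilon)\|y_d\|$. Both statements are uniform in the mesh and in $\gamma$.

## 7. Conclusions and future work

Black–box state and adjoint solvers of fixed relative accuracy can be made to act as one matrix and its transpose. In exact arithmetic, the backward error is a fixed multiple of the solver tolerance, independently of the length of the run and of the conditioning. The cost approaches two calls per request as $\epsilon/\tau\to0$. This is optimal among deterministic schemes that use only the solvers and work for all nonsingular matrices of large order.

Several questions remain open. For mixed requests, we have not shown that the term $\epsilon^2/\tau^2$ in (1.2) is necessary. The lower bounds rely on matrices with large condition numbers, and they do not cover randomized schemes or schemes with additional products with $A$. The upper bound uses inner products of residuals, so it does not apply to solvers whose accuracy is known only in the energy norm.

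We have not analyzed rounding errors or the outer SQP iteration, and we report no numerical experiments. Since the storage grows linearly with the number of requests, Algorithm 4.1 is intended for problems in which the solves dominate the cost.
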